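# Learning Positive Third-Order Spacey Random Walks: One Trajectory up to Damping 1/3, and N − 1 in the Worst Case Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain with positive transition probabilities can be recovered from one long trajectory. We ask whether this remains true for the spacey random walk, the reinforced process whose limiting distributions are tensor eigenvectors. For positive third-order transition hypermatrices on $N$ states, we find the exact number of independent trajectories that consistent estimation requires in the worst case. For spacey random surfers with damping $\alpha\le 1/3$, the number is one. For every $\alpha>1/3$, and for the class of all positive hypermatrices, it is $N-1$. We do not assume that the walk converges. The lower bound comes from an explicit walk for which the law of $N-2$ trajectories is absolutely continuous with respect to a mixture of other walks. Such examples are exceptional: maximum likelihood from one trajectory is consistent for almost every hypermatrix. Finally, for fixed $N$, entries bounded below, and $r\ge 2N+1$ trajectories of large length $n$, the minimax squared error has order $1/(r\log n)$.

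## 1. Markov chains, spacey random walks, and what trajectories reveal

Fitting a Markov chain to data is a matter of counting. In a finite irreducible chain, the fraction of departures from $j$ that go to $i$ converges to the corresponding transition probability, so one long trajectory reveals the whole model. The same holds for a second-order chain with a positive transition hypermatrix $P$, where $P_{ijl}$ is the probability of moving to $i$ when the current state is $j$ and the previous state was $l$.

Benson, Gleich, and Lim [3] attached a different process to this hypermatrix. Their *spacey random walk* replaces the previous state with a sample from the entire history, which makes it a vertex-reinforced random walk in the sense of Benaïm [2]. Whenever its empirical distribution converges, the limit is a tensor eigenvector:
$$x_i=\sum_{j,l}P_{ijl}\,x_jx_l .$$
If the walker follows its rule with probability $\alpha$ and teleports otherwise, it is called a *spacey random surfer*, and $x$ is a multilinear PageRank vector [7]. The process was also proposed in [3] as a model for data, and it was fitted by maximum likelihood to synthetic and taxi trajectories. That paper does not determine when this method, or any other, recovers $P$.

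There is reason for doubt. A convergent walk looks more and more like a first-order chain, and its transition frequencies reveal only the combinations $\sum_lP_{ijl}x_l$. The rest of $P$ acts through fluctuations that die out. The Pólya urn, which is a spacey random walk with some zero entries, shows what can go wrong. By de Finetti's theorem, one of its trajectories is just an independent sample from an unknown distribution.

We settle the question for positive hypermatrices on $N\ge2$ states.

| Class of positive hypermatrices | Trajectories necessary and sufficient |
|---|---|
| Surfers with damping $\alpha\le1/3$ | $1$ |
| Surfers with any fixed damping $\alpha>1/3$ | $N-1$ |
| All | $N-1$ |

The threshold lies strictly inside the range $\alpha<1/2$ where the eigenvector is known to be unique and the walk is known to converge [3, 7]. Thus convergence does not ensure that one trajectory suffices. Conversely, our upper bound does not need convergence.

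The closest earlier result we know is due to Bercu and Laulin [4]. They estimate the single memory parameter of the elephant random walk, which is essentially a symmetric two-state spacey random walk, and they find the rate $1/\sqrt{\log n}$ in its diffusive regime. In that model the limit of the empirical distribution is known in advance.

Our problem is also a linear regression with adaptively generated covariates. Lai and Wei [9] proved that least squares is consistent if the smallest eigenvalue of the design matrix grows faster than the logarithm of the largest, and they showed that it can fail when the two are comparable. Khamaru et al. [8] develop inference under that growth condition. Spacey random walks can lie exactly on the excluded boundary. Tu, Frostig, and Soltanolkotabi [15] showed that, under a small-ball condition, a number of trajectories proportional to the dimension restores the rates of independent sampling. Our exact count comes instead from the structure of the walk. The repeated eigenvalue in our lower bound was suggested by the inconsistency of least squares for autoregressions with common explosive roots [11, 12].

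Section 2 states the main theorem, and Section 3 collects the estimates that we need. Sections 4, 5, and 6 treat one, $N-2$, and $N-1$ trajectories. Section 7 concerns rates and higher orders.

## 2. The learning problem

### 2.1. The process and the main theorem

Fix $N\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^N$, let $e_i$ be the standard basis vectors, and let $e$ be their sum. We use $|\cdot|$ for the Euclidean norm of any array. A hypermatrix $P=(P_{ijl})$ is *stochastic* if it is nonnegative and $\sum_iP_{ijl}=1$. Write $P_{ij}\in\mathbb R^N$ for the vector $(P_{ijl})_l$, and define the matrix $M(w)$ by $M(w)_{ij}=P_{ij}\cdot w$.

The walk starts from a fixed, known state $X_0$. With $\mathcal F_n=\sigma(X_1,\dots,X_n)$, its occupation vector and transitions are
$$w_n=\frac1{n+N}\Big(e+\sum_{k=1}^ne_{X_k}\Big),\qquad \Pr(X_{n+1}=i\mid\mathcal F_n)=M(w_n)_{i,X_n}.$$

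Let $\mathcal P_\delta$ be the set of stochastic hypermatrices with all entries at least $\delta>0$. For $0<\alpha\le1$, let $\mathcal S_\alpha$ be the set of *positive* hypermatrices of the form
$$P_{ijl}=\alpha Q_{ijl}+(1-\alpha)v_i,\qquad Q\text{ stochastic},\quad v\in\Delta .$$
These classes increase with $\alpha$, and $\mathcal S_1$ consists of all positive stochastic hypermatrices.

**Definition 2.1.** A class is *learnable from $r$ trajectories* if some sequence of estimators, based on the first $n$ steps of $r$ independent walks, converges in probability to $P$ as $n\to\infty$ for every $P$ in the class.

**Theorem 2.2.** *The least number of trajectories from which $\mathcal S_\alpha$ is learnable is*
$$r_*(N,\alpha)=\begin{cases}1,&0<\alpha\le1/3,\\ N-1,&1/3<\alpha\le1.\end{cases}$$
*With this many trajectories, there are estimators whose mean squared error tends to zero uniformly on $\mathcal S_\alpha\cap\mathcal P_\delta$ for every $\delta>0$.*

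We complete the proof at the end of Section 6.

### 2.2. Intuition for the threshold

The following picture is heuristic. Let $\pi(w)$ be the stationary distribution of $M(w)$, suppose that $w_n\to x$, and suppose that the derivative of $\pi$ at $x$ is $\lambda I$.

If $\lambda<1/2$, then $w_n-x$ fluctuates on the scale $n^{-1/2}$ in all $N-1$ directions of the simplex. Step $n$ carries information of order $1/n$ about each direction, and the total diverges. If $\lambda>1/2$, early noise selects one random direction in which $w_n-x$ has the larger size $n^{\lambda-1}$. Transverse to that direction, the walk looks as though its eigenvalue were $1-\lambda$. Each trajectory therefore exposes the true eigenvalue in only one direction.

For a surfer, $|\lambda|\le\alpha/(1-\alpha)$, and this bound passes $1/2$ at $\alpha=1/3$.

## 3. The information in a trajectory

Throughout this section $P\in\mathcal P_\delta$. Constants $c,C>0$ depend only on $N$ and $\delta$, except in almost sure statements, where constants may depend on the trajectory. Error terms involving powers of $k$ are read with $k\ge1$.

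### 3.1. Martingale structure

We use the standard Poisson equation decomposition, as in [2]. Put $G(w)=\sum_{t\ge0}(M(w)^t-\pi(w)e^T)$. The functions $\pi$ and $G$ are smooth on $\Delta$, with derivatives bounded uniformly over $\mathcal P_\delta$, and
$$G(I-M)=I-\pi e^T,\qquad e^TG=0.$$
Define the bounded martingale differences
$$\xi_{k+1}=G(w_k)\big(e_{X_{k+1}}-M(w_k)e_{X_k}\big),\qquad \eta^{ij}_{k+1}=\mathbf 1_{\{X_k=j\}}\big(\mathbf 1_{\{X_{k+1}=i\}}-P_{ij}\cdot w_k\big),$$
and the bounded vectors $\rho_k=(G(w_k)-I)e_{X_k}$. Since $|w_{k+1}-w_k|\le C/(k+1)$, we have, with a deterministic error bound,
$$e_{X_{k+1}}=\pi(w_k)+\xi_{k+1}+\rho_k-\rho_{k+1}+O(1/k).\tag{3.1}$$

Let $\bar u$ denote the orthogonal projection of $u\in\mathbb R^N$ onto $e^\perp$. Then
$$\mathbb E[(u\cdot\xi_{k+1})^2\mid\mathcal F_k]\ge c|\bar u|^2.\tag{3.2}$$
Indeed, with $\gamma=G(w_k)^Tu$, the left side is at least $\delta\min_t|\gamma-te|^2$. Also, $(I-M^T)(\gamma-te)=u-(\pi\cdot u)e$ has norm at least $|\bar u|$.

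We need two facts about a bounded martingale difference sequence $\zeta_k$. First, its partial sums are almost surely $O(\sqrt{n\log\log n})$. Second, if $z_k\in\mathbb R^d$ is $\mathcal F_k$-measurable, then with probability at least $1-\varepsilon$, simultaneously for all $n$ and $u$,
$$\Big(\sum_{k<n}(u\cdot z_k)\zeta_{k+1}\Big)^2\le C\Big(|u|^2+\sum_{k<n}(u\cdot z_k)^2\Big)\log\frac{1+\sum_{k<n}|z_k|^2}{\varepsilon}.\tag{3.3}$$
Here $C$ depends only on $d$ and the bound on $\zeta$. This is the self-normalized inequality [1, Theorem 1] followed by Cauchy–Schwarz. In particular, almost surely,
$$\sum_{k<n}|z_k|^2=O\big((\log n)^{3/2}\big)\quad\Longrightarrow\quad\sum_{k<n}z_k\zeta_{k+1}=o(\log n).\tag{3.4}$$

### 3.2. Every direction is excited

Define the design matrices
$$W_n=\sum_{k<n}w_kw_k^T,\qquad V_n^{ij}=\sum_{k<n}\mathbf 1_{\{X_k=j,\,X_{k+1}=i\}}\,w_kw_k^T.$$
Whatever the dynamics of $w_n$, these grow at least logarithmically in every direction.

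**Lemma 3.1.** *For $n\ge3$, with probability at least $1-C(\log n)^{-2}$,*
$$V_n^{ij}\succeq c\,\big(W_n+(\log n)I\big)\qquad\text{for all }i,j.$$
*Almost surely, this holds for all large $n$.*

*Proof.* *Step 1: one block of time.* Let $L$ be a large integer to be chosen, let $h\ge L$ be an integer, and put $m=Lh$. Condition on $\mathcal F_m$. Until we fix $L$, constants do not depend on it.

Put $S_k=(k+N)w_k$, and define $\sigma_m=S_m$ and $\sigma_{k+1}=\sigma_k+\pi(\sigma_k/(k+N))$. By (3.1), the Lipschitz property of $\pi$, and the inequalities of Gronwall and Doob,
$$\mathbb E\max_{m\le k\le3m}|S_k-\sigma_k|^2\le Cm.$$
Fix an offset $a\in\{0,\dots,h-1\}$, and let $t_p=m+a+ph$ for $0\le p\le L$. Form $L\times N$ matrices $Y,D,Z$ whose $p$th rows are the increments over $[t_{p-1},t_p]$ of $S$, of $\sigma$, and of the martingale $\sum\xi_k$. Let $R=Y-D-Z$. Then $Ze=Re=0$. By (3.1) and the last display, each row of $R$ has second moment at most $Ch^2/m+C$. Hence $\mathbb E|R|^2\le Ch$.

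Let $T$ be the orthogonal projection of $\mathbb R^L$ onto the column space of $D$. It is $\mathcal F_m$-measurable and has rank at most $N$. Orthogonality of martingale increments gives $\mathbb E|TZ|^2\le Ch$.

The rows of $Z$ have fourth moments at most $Ch^2$. Therefore $Z^TZ$ differs from the sum of their conditional covariances by a matrix with second moment at most $CLh^2$. By (3.2) and Markov's inequality, with probability at least $3/4$, for all $u$,
$$|Yu|\ge|(I-T)Yu|\ge|Z\bar u|-|TZ\bar u|-|R\bar u|\ge\Big(\sqrt{cL-C\sqrt L}-C\Big)\sqrt h\,|\bar u|.$$
Fix $L$ so that the right side is at least $\sqrt h\,|\bar u|$. On this event, $\sum_p(u\cdot S_{t_p})^2\ge h|\bar u|^2/4$.

With probability at least $1/2$, this event occurs for at least half of the offsets. Different offsets use disjoint times, so then
$$\sum_{m\le k<3m}(u\cdot w_k)^2\ge c|\bar u|^2\qquad\text{for all }u.$$
We may replace $|\bar u|$ by $|u|$ here. To see this, write $u=\bar u+te$. Either $|\bar u|\ge|t|/2$, or $|u\cdot w_k|\ge|t|/2$ for every $k$.

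*Step 2: many blocks.* Apply Step 1 with $m=3^bL^2$ for $b=0,1,\dots$. The number of successful blocks dominates a binomial variable. Thus $W_n\succeq c(\log n)I$ with probability at least $1-Cn^{-c}$. By Borel–Cantelli along powers of two and monotonicity, such a bound also holds almost surely for all large $n$.

*Step 3: individual transitions.* Divide time into the windows
$$I_\ell=\big[\lceil\ell^{3/2}\rceil,\lceil(\ell+1)^{3/2}\rceil\big),$$
whose lengths have order $\ell^{1/2}$. Call $I_\ell$ good if every transition $j\to i$ starts at no fewer than $\delta^2|I_\ell|/8$ of its times. Given $\mathcal F_{k-1}$, the event $\{X_k=j,X_{k+1}=i\}$ has probability at least $\delta^2$. Azuma's inequality, applied to alternate times, shows that $I_\ell$ is bad with probability at most $Ce^{-c\sqrt\ell}$.

The vector $w_k$ varies by at most $C/\ell$ on $I_\ell\cup I_{\ell+1}$. For a good window it follows that
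$$\sum_{k\in I_{\ell+1}}(u\cdot w_k)^2\le C\sum_{k\in I_\ell}\mathbf 1_{\{X_k=j,\,X_{k+1}=i\}}(u\cdot w_k)^2+C\ell^{-3/2}|u|^2.$$
If $\ell_*$ is the index of the last bad window, summing gives $W_n\preceq CV_n^{ij}+C(1+\ell_*)^{3/2}I$. The index $\ell_*$ is almost surely finite, and it exceeds $\sqrt{\log n}$ with probability at most $C(\log n)^{-2}$. Together with Step 2, this proves both assertions. ∎

### 3.3. Averaging with weights that may depend on the future

For a real sequence $q=(q_k)$, put
$$\|q\|_*=\sum_{k\ge0}\Big((k+1)^{-1/9}|q_k|+(k+1)^{1/3}|q_{k+1}-q_k|\Big).$$

**Lemma 3.2.** *Almost surely, the following holds. If $w_k-x=O(k^{-1/4})$ for some $x$, then $\pi(x)=x$, and there is a finite $C$ such that*
$$\Big|\sum_{k<n}q_k\big(f(X_{k+1},X_k)-\bar f\,\big)\Big|\le C\|f\|_\infty\|q\|_*,\qquad \bar f=\sum_{i,j}x_jM(x)_{ij}f(i,j),$$
*for all $n$, all functions $f$, and all sequences $q$.*

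*Proof.* Averaging (3.1) gives $\pi(x)=x$. By Azuma's inequality and Borel–Cantelli, the sums of $\xi_{k+1}$ and $\eta^{ij}_{k+1}$ over $I_\ell$ are $O(\ell^{1/3})$. By (3.1), the number of visits to $j$ in $I_\ell$ is then $x_j|I_\ell|+O(\ell^{1/3})$. The definition of $\eta^{ij}$ now gives
$$\sum_{k\in I_\ell}\big(f(X_{k+1},X_k)-\bar f\,\big)=O(\ell^{1/3})\|f\|_\infty .$$
For $k\in I_\ell$, we have $|I_\ell|\asymp k^{1/3}$ and $\ell^{1/3}\asymp|I_\ell|k^{-1/9}$.

On each complete window, replace $q_k$ by its value of smallest modulus there. The second part of $\|q\|_*$ bounds the cost of this replacement, and the first part bounds what remains. Finally, if $\|q\|_*<\infty$, then $q_k\to0$ and hence $|q_k|\le(k+1)^{-1/3}\|q\|_*$. This controls the last, incomplete window. ∎

## 4. Learning with one trajectory

We first bound the speed at which a surfer converges. The contraction estimate in the proof is the one used in [3] to analyze Euler's method.

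**Lemma 4.1.** *Let $P\in\mathcal S_\alpha$ with $\alpha<1/2$. Then $\pi$ has a unique fixed point $x$, and almost surely*
$$w_n-x=\begin{cases}O\big(n^{-1/2}(\log n)^{3/2}\big),&\alpha\le1/3,\\ O\big(n^{\alpha/(1-\alpha)-1}\big),&1/3<\alpha<1/2.\end{cases}$$

*Proof.* Subtracting the stationarity equations at $w$ and $w'$ gives
$$\|\pi(w)-\pi(w')\|_1\le\alpha\|\pi(w)-\pi(w')\|_1+\alpha\|w-w'\|_1.$$
Thus $\pi$ is a contraction with constant $L=\max\{1/2,\alpha/(1-\alpha)\}$. Put $a_n=\sum_{k<n}\|w_k-x\|_1$. Summing (3.1) gives
$$(n+N)\|w_n-x\|_1\le La_n+O(\sqrt{n\log n}).$$
Therefore $a_{n+1}\le(1+L/(n+N))a_n+O(\sqrt{(\log n)/n})$, and so $a_n=O\big(n^L\sum_{2\le k\le n}k^{-L-1/2}\sqrt{\log k}\big)$. Substitute this into the last display. ∎

Let $\widehat P_n$ be the estimator of [3] for one trajectory. It maximizes $\sum_{k<n}\log(Q_{X_{k+1}X_k}\cdot w_k)$ over all stochastic hypermatrices $Q$.

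**Theorem 4.2.**

*(a) If $P\in\mathcal S_{1/3}$, then $|\widehat P_n-P|^2=O(\log\log n/\log n)$ almost surely.*

*(b) For Lebesgue-almost every stochastic $P$, we have $\widehat P_n\to P$ almost surely.*

*Proof.* (a) Put $H=\widehat P_n-P$ and
$$t_k=\frac{H_{X_{k+1}X_k}\cdot w_k}{P_{X_{k+1}X_k}\cdot w_k}\in(-1,1/\delta],\qquad \Phi=\sum_{i,j}H_{ij}^T\big(W_n+(\log n)I\big)H_{ij},$$
where $\delta$ is the smallest entry of $P$. On this interval, $\log(1+t)\le t-ct^2$. Since $\sum_{k<n}\log(1+t_k)\ge0$, Lemma 3.1 gives, for large $n$,
$$c\,\Phi\le\sum_{k<n}t_k=\sum_{i,j}\sum_{k<n}(H_{ij}\cdot w_k)\frac{\eta^{ij}_{k+1}}{P_{ij}\cdot w_k}.\tag{4.1}$$
The equality uses $\sum_iH_{ij}=0$.

For $2^{b-1}<n\le2^b$, write $u\cdot w_k=\tilde u\cdot z_k$, where
$$z_k=(w_k-x,\ b^22^{-b/2}),\qquad \tilde u=(u,\ b^{-2}2^{b/2}\,u\cdot x).$$
Lemma 4.1 gives $\sum_{k<n}|z_k|^2=O(b^4)$ and $n(u\cdot x)^2\le2u^TW_nu+O(b^4)|u|^2$. Hence $|\tilde u|^2\le C(|u|^2+u^TW_nu)$. Apply (3.3) with $\varepsilon=b^{-2}$ and use Borel–Cantelli. The right side of (4.1) is then $O(\sqrt{\Phi\log\log n})$. Thus $\Phi=O(\log\log n)$, which proves (a).

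(b) We follow the Bayesian approach of Doob [6] and Sternby [14]. Draw $P$ uniformly from the polytope of stochastic hypermatrices, and call its dimension $d$. The log-likelihood is strongly concave with parameter $\lambda_n=\min_{i,j}\lambda_{\min}(V_n^{ij})$, and $\lambda_n\to\infty$ almost surely by Lemma 3.1.

Along each ray from $\widehat P_n$, the posterior density at distance $t$ is $e^{-\lambda_nt^2/2}$ times a nonincreasing function. Comparison with a Gaussian gives
$$\mathbb E\big[|P-\widehat P_n|^2\mid\mathcal F_n\big]\le d/\lambda_n.$$
It follows that $\widehat P_n\to P$ in probability and that $\widehat P_n-\mathbb E[P\mid\mathcal F_n]\to0$ almost surely. The bounded martingale $\mathbb E[P\mid\mathcal F_n]$ converges almost surely, necessarily to $P$. Fubini's theorem finishes the proof. ∎

## 5. Mirror images: $N-2$ trajectories are not enough

For $\alpha>1/3$ and $N\ge3$, no choice of estimator removes the exceptional set in Theorem 4.2(b). Write $\mathbb P_P^r$ for the law of $r$ independent infinite trajectories.

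**Theorem 5.1.** *Let $N\ge3$ and $\alpha>1/3$. There are $P\in\mathcal S_\alpha$, a compact family $\{P^u\}\subset\mathcal S_\alpha\setminus\{P\}$, and a probability measure $du$ such that*
$$\mathbb P_P^r\ll\int\mathbb P_{P^u}^r\,du\qquad\text{for }1\le r\le N-2.$$
*Consequently, no estimator based on $N-2$ trajectories is consistent at $P$ and at every $P^u$.*

*Proof.* *Step 1: the construction.* Since the classes increase with $\alpha$, we may assume $\alpha\le7/20$. Choose a positive $x\in\Delta$ with $\frac23x_N>1-\alpha$. For a small $\kappa>0$, put
$$A=\tfrac13I+\tfrac23xe^T,\qquad \lambda=\tfrac12+\kappa,\qquad b=\tfrac23\lambda,\qquad b_j=\frac b{x_N}\mathbf 1_{\{j=N\}},$$
and define
$$P_{ijl}=A_{ij}+b_j(\mathbf 1_{\{i=l\}}-x_i).$$
Then $M(w)e_j=Ae_j+b_j(w-x)$. In particular, $\pi(x)=x$.

Give $x^\perp$ the inner product $\sum_ix_iu_iu_i'$, and let $du$ be the uniform probability measure on its unit sphere. For $u$ on this sphere, put
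$$g_u(i,j)=u_i-\tfrac13u_j,\qquad\theta=\tfrac32\kappa,\qquad P^u_{ijl}=P_{ijl}-\theta A_{ij}\,g_u(i,j)\,u_l.$$
Direct calculation gives
$$\sum_iA_{ij}g_u(i,j)=0,\qquad\sum_{i,j}x_jA_{ij}g_u(i,j)^2=\tfrac89.\tag{5.1}$$

At $\kappa=0$, all entries of $P$ are positive and $P_{Njl}\ge\frac23x_N>1-\alpha$. For small $\kappa$, therefore, $P$ and every $P^u$ belong to $\mathcal S_\alpha$. They even share a positive teleportation vector, which can be any one sufficiently close to $e_N$. Also $P^u_{jjj}\ne P_{jjj}$ whenever $u_j\ne0$.

*Step 2: the size of the deviations.* In this step and the next, we follow one walk with hypermatrix $P$, and all estimates hold almost surely. Put $y_k=w_k-x$. Lemma 4.1 gives $y_k=O(k^{-6/13})$. Hence $\sum|y_k|^3<\infty$. Moreover, each of the following sequences has finite norm $\|\cdot\|_*$:

- the sequence $1/(k+N)$;
- any product of two coordinates of $y_k$;
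- any coordinate of $y_k/\Gamma_{k+1}$, where $\Gamma_n=\prod_{k<n}(1+\lambda/(k+N))\asymp n^\lambda$.

Define $T_k=\frac23(k+N)y_k+\frac13(e_{X_k}-x)$. Then $T_{k+1}-T_k=e_{X_{k+1}}-Ae_{X_k}$, which has conditional mean $b_{X_k}y_k$. Therefore
$$T_{k+1}=\Big(1+\frac\lambda{k+N}\Big)T_k+(b_{X_k}-b)y_k+\zeta_{k+1}+O(1/k),$$
where $\zeta$ is a bounded martingale difference sequence. Divide by $\Gamma_{k+1}$ and sum. The martingale converges because $\lambda>1/2$. The terms involving $b_{X_k}-b$ have bounded sums by Lemma 3.2, since $\sum_jx_jb_j=b$. Thus
$$T_n=O(n^{1/2+\kappa}).\tag{5.2}$$

*Step 3: the likelihood ratio telescopes.* Let $\Lambda_n(u)$ be the log-likelihood ratio of $P^u$ to $P$ after $n$ steps. Put $z_k=u\cdot w_k=u\cdot y_k$ and $g_k=g_u(X_{k+1},X_k)$. All error bounds below are uniform in $u$. If $(X_{k+1},X_k)=(i,j)$, the $k$th term of $\Lambda_n(u)$ is
$$\log\Big(1-\frac{\theta z_kg_kA_{ij}}{A_{ij}+b_j(y_k)_i}\Big)=-\theta z_kg_k+\theta z_kg_k\frac{b_j(y_k)_i}{A_{ij}}-\frac{\theta^2}2z_k^2g_k^2+O(|y_k|^3).$$
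Apply Lemma 3.2 to the two quadratic terms. Using (5.1) and $\sum_ig_u(i,j)(y_k)_i=z_k$, we get
$$\Lambda_n(u)=-\theta\sum_{k<n}z_kg_k+\Big(\theta b-\tfrac49\theta^2\Big)\sum_{k<n}z_k^2+O(1).\tag{5.3}$$

Let $\tau_k=u\cdot T_k$. Then $\tau_{k+1}-\tau_k=g_k$ and $z_k=\frac32(\tau_k-\frac13u_{X_k})/(k+N)$, so
$$z_kg_k=\frac34\cdot\frac{\tau_{k+1}^2-\tau_k^2-g_k^2-\frac23u_{X_k}g_k}{k+N}.$$
By Lemma 3.2 and (5.1),
$$\sum_{k<n}\frac{g_k^2+\frac23u_{X_k}g_k}{k+N}=\tfrac89\log n+O(1).$$
Summation by parts gives
$$\sum_{k<n}\frac{\tau_{k+1}^2-\tau_k^2}{k+N}=\frac{\tau_n^2}{n+N}+\frac49\sum_{k<n}z_k^2+O(1).$$
After substitution in (5.3), the coefficient of $\sum z_k^2$ is $\theta(b-\frac13-\frac49\theta)=0$. What remains is
$$\Lambda_n(u)=\kappa\log n-\frac{9\kappa}8\cdot\frac{(u\cdot T_n)^2}{n+N}+O(1).\tag{5.4}$$

*Step 4: integration over $u$.* Take $r\le N-2$ trajectories, indexed by $s$. After $n$ steps, the density of the mixture with respect to $\mathbb P_P^r$ is the nonnegative martingale
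$$Z_n=\int\exp\Big(\sum_{s=1}^r\Lambda_n^{(s)}(u)\Big)\,du.$$
The $r$ functionals $u\mapsto u\cdot T_n^{(s)}$ vanish on some subspace of codimension $r$ in $x^\perp$. This subspace is nonzero because $r\le N-2$. The unit vectors within distance $n^{-\kappa}$ of it have measure at least $cn^{-\kappa r}$. For these vectors, (5.2) and (5.4) give $\sum_s\Lambda_n^{(s)}(u)\ge\kappa r\log n-O(1)$.

Hence $Z_\infty=\lim Z_n$ is positive $\mathbb P_P^r$-almost surely. Since $Z_\infty$ is the density of the absolutely continuous part of the mixture, the mixture dominates $\mathbb P_P^r$.

Finally, suppose that an estimator is consistent at every $P^u$. Let $2\varepsilon=\min_u|P^u-P|$. Under the mixture, the probability that the estimate lies within $\varepsilon$ of $P$ tends to zero. By absolute continuity, it also tends to zero under $\mathbb P_P^r$. ∎

## 6. Learning with $N-1$ trajectories

We now prove the matching upper bound for all positive hypermatrices. The walk need not converge, and $\pi$ may have infinitely many fixed points. The plan is to show that two hypermatrices cannot both explain the same $N-1$ infinite trajectories.

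### 6.1. From infinite trajectories to estimators

Given a prior on hypermatrices, draw $P$ from the prior and draw $r$ infinite trajectories $\omega$ from $\mathbb P_P^r$. Then draw $P'$ from the posterior given $\omega$, conditionally independently of $P$. We call $(P,P')$ a *posterior pair*. Since $(P',\omega)$ and $(P,\omega)$ have the same law, every almost sure property of the walk holds with respect to both hypermatrices.

**Lemma 6.1.** *Let $\Theta\subset\mathcal P_\delta$ be compact. Suppose that $P=P'$ almost surely for every prior on $\Theta$. Then there are estimators based on $r$ trajectories whose mean squared error tends to zero uniformly on $\Theta$.*

*Proof.* The first $n$ steps have finitely many outcomes. Estimators with values in the stochastic hypermatrices therefore form a compact convex set. The risk is jointly continuous in the estimator and $P$, and convex in the estimator. By the minimax theorem [13], the minimax risk equals $\sup_\Pi b_n(\Pi)$, where $b_n(\Pi)$ is the Bayes risk for the prior $\Pi$.

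Each $b_n$ is upper semicontinuous on the weakly compact set of priors, and $b_{n+1}\le b_n$. Martingale convergence gives
$$b_n(\Pi)\longrightarrow\mathbb E\big|P-\mathbb E[P\mid\omega]\big|^2=\tfrac12\mathbb E|P-P'|^2=0.$$
By Dini's theorem, the convergence is uniform in $\Pi$. ∎

### 6.2. Quiet directions

The *quiet space* of a trajectory is
$$K=\{u\in\mathbb R^N:\ u^TW_nu=O(\log n)\}.$$
It is a linear subspace that depends only on the trajectory. It does not contain $e$, since $e^TW_ne=n$. The relation $u\in K$ is Borel, so the events below are measurable after completion.

For a hypermatrix $P$, define the *score* $B_n(u)$, an $N\times N$ matrix depending linearly on $u$, by
$$B_n(u)_{ij}=\sum_{k<n}(u\cdot w_k)\,\eta^{ij}_{k+1}.$$

**Lemma 6.2.** *Fix a positive $P$ and a nonrandom subspace $V$. Almost surely on the event $V\subset K$, we have $B_n(u)=o(\log n)$ for all $u\in V$.*

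*Proof.* Apply (3.4) with $z_k=u\cdot w_k$ for each $u$ in a basis of $V$. ∎

The conclusion can fail for a direction chosen after seeing the trajectory. We next compute this failure when $K$ is as large as possible.

### 6.3. The score of a settled trajectory

Call a trajectory *settled* if $\dim K=N-1$. Then $K=x^\perp$ for a unique $x$ with $e\cdot x=1$. Since $K$ and $e$ span $\mathbb R^N$, the vectors $y_k=w_k-x$ satisfy
$$\sum_{k<n}|y_k|^2=O(\log n).\tag{6.1}$$
Because $w$ moves by $O(1/k)$ per step, the deviation stays above $|y_k|/2$ for at least $ck|y_k|$ steps from time $k$. So (6.1) gives $k|y_k|^3=O(\log k)$. Lemma 3.2 therefore applies, and $x=\pi(x)$ is positive.

Summing (6.1) over dyadic intervals shows that $\sum k^{-\varepsilon}|y_k|^2<\infty$ for every $\varepsilon>0$. It follows that $\sum|y_k|^3$ and $\sum k^{-2/3}|y_k|$ are finite. In particular,
$$\big\|(q(w_k))_k\big\|_*<\infty\quad\text{for every smooth $q$ on $\Delta$ with }q(x)=0,\ Dq(x)=0.\tag{6.2}$$

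Let $A=M(x)$, and let $J=D\pi(x)$, which acts on $e^\perp$. The dot product identifies $K$ with the dual of $e^\perp$. Let $J^*:K\to K$ be the adjoint of $J$, and put
$$K^+=\ker(I-J^*),\qquad K^-=\operatorname{im}(I-J^*).$$
We call $K^+$ the *neutral space*. For $u\in K$, set $\gamma=G(x)^Tu$. Then $(I-A^T)\gamma=u$. Define
$$\beta(u)_{ij}=x_jA_{ij}\big(\gamma_i-(A^T\gamma)_j\big),\qquad\text{so that}\qquad\beta(u)_{jj}=x_jA_{jj}u_j.\tag{6.3}$$
The linear map $\beta$ is injective and depends only on $A$.

**Lemma 6.3.** *Fix a positive $P$. Almost surely, on a settled trajectory:*

*(a) $B_n(u)=o(\log n)$ for all $u\in K^-$;*

*(b) $B_n(u)=-\beta(u)\log n+o(\log n)$ for all $u\in K^+$;*

*(c) $u^TW_nu'=o(\log n)$ for all $u\in K^+$ and $u'\in K^-$.*

*Consequently $K=K^+\oplus K^-$. If $E$ is the projection onto $K^+$ along $K^-$, then*
$$B_n(u)/\log n\longrightarrow-\beta(Eu)\qquad\text{for all }u\in K.\tag{6.4}$$

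*Proof.* We apply martingale estimates coordinate by coordinate, before pairing with any vector that depends on the trajectory. The adapted vectors $d_k=w_k-\pi(w_k)$ satisfy
$$d_k=(I-J)y_k+O(|y_k|^2),\qquad\sum_{k<n}|d_k|^2=O(\log n).$$

(a) If $u=(I-J^*)\mu$, then $u\cdot w_k=\mu\cdot d_k+q(w_k)$ with $q$ as in (6.2). The first term contributes $o(\log n)$ to the score by (3.4). For the second, note that
$$\eta^{ij}_{k+1}=\mathbf 1_{\{X_k=j\}}\big(\mathbf 1_{\{X_{k+1}=i\}}-A_{ij}\big)+O(|y_k|).\tag{6.5}$$
The leading function has mean zero in the sense of Lemma 3.2. That lemma and $\sum|y_k|^3<\infty$ show that the second term contributes $O(1)$.

(b) Let $u\in K^+$, and put $z_k=u\cdot(w_k+\rho_k/(k+N))$. We have $u\cdot d_k=O(|y_k|^2)$, so (3.1) gives
$$z_{k+1}-z_k=\frac{u\cdot\xi_{k+1}}{k+1+N}+O\Big(\frac{|y_k|^2}k+\frac1{k^2}\Big).\tag{6.6}$$
Since $z_k\to0$, we can sum this from $n$ to infinity. Summation by parts, the iterated logarithm bound for $\sum\xi_k$, and (6.1) give
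$$z_n=O\big(\sqrt{(\log\log n)/n}\big).$$
For any sequence with $U_0=0$ and $U_k=O(\sqrt{k\log k})$, another summation by parts now yields
$$\sum_{k<n}z_k(U_{k+1}-U_k)=-\sum_{k<n}\frac{(u\cdot\xi_{k+1})\,U_{k+1}}{k+1+N}+o(\log n).\tag{6.7}$$
Here the boundary term $z_nU_n$ is $o(\log n)$, and the errors in (6.6), multiplied by $U_{k+1}$, are summable.

Take $U_k=\sum_{l<k}\eta^{ij}_{l+1}$. The left side of (6.7) is $B_n(u)_{ij}+O(1)$, because the martingale $\sum\rho_k\eta^{ij}_{k+1}/(k+N)$ converges. On the right, split $U_{k+1}=U_k+\eta^{ij}_{k+1}$. The first part contributes $o(\log n)$ by (3.4), since $\sum_{k<n}U_k^2/k^2=O(\log n\log\log n)$.

For the second part, use (6.5) and
$$u\cdot\xi_{k+1}=\gamma_{X_{k+1}}-(A^T\gamma)_{X_k}+O(|y_k|).$$
The product of the two leading functions has mean $\beta(u)_{ij}$. By Lemma 3.2, this part contributes $-\beta(u)_{ij}\log n+O(1)$.

(c) Write $u'=(I-J^*)\mu$. Since $\sum|y_k|^3$ and $\sum|y_k|/k$ are finite,
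$$u^TW_nu'=\mu\cdot\sum_{k<n}z_kd_k+O(1).$$
Apply (6.7) to the coordinates of $U_k=\sum_{l<k}d_l$, which is $O(\sqrt{k\log k})$ by Cauchy–Schwarz. This time $U_{k+1}$ is $\mathcal F_k$-measurable. Hardy's inequality gives
$$\sum_{k<n}\frac{|U_{k+1}|^2}{(k+1)^2}\le4\sum_{k<n}|d_k|^2=O(\log n),$$
so the right side of (6.7) is $o(\log n)$ by (3.4).

Finally, (a), (b), and the injectivity of $\beta$ give $K^+\cap K^-=\{0\}$. The dimensions of these spaces add up to $\dim K$, and (6.4) follows by linearity. ∎

Set $K^+=\{0\}$ for a trajectory that is not settled. The next lemma uses positivity to bound the dimension of the neutral space, and it is the source of the number $N-1$.

**Lemma 6.4.** *Fix a positive $P$. Almost surely, the neutral spaces of $N-1$ independent trajectories have intersection $\{0\}$.*

*Proof.* A fixed vector $u\ne0$ belongs to $K^+$ with probability zero, because Lemmas 6.2 and 6.3(b) would give different limits for its score. Hence, for every fixed nonzero subspace $V$,
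$$\dim(V\cap K^+)<\dim V\quad\text{almost surely}.\tag{6.8}$$

We claim that $\dim K^+\le N-2$ almost surely. If $\dim K^+=N-1$, then $J=I$. Differentiating $M(w)\pi(w)=\pi(w)$ at $x$ gives $(I-A)y=M(y)x$ for all $y\in e^\perp$. For the quadratic map $F(w)=M(w)w$, this means that
$$F(x+ty)-(x+ty)=t^2M(y)y.$$
If $x+y$ were a second fixed point of $\pi$, and hence of $F$, then $F$ would fix the whole line through $x$ and $x+y$. That line meets the boundary of $\Delta$, whereas $F$ is positive on $\Delta$. So $x$ is the only fixed point of $\pi$. On the event in question, $K^+$ therefore equals the nonrandom subspace $x^\perp$, and (6.8) shows that the event is null.

The first trajectory thus leaves at most $N-2$ dimensions. By independence and (6.8), each of the other $N-2$ trajectories lowers the dimension until it reaches zero. ∎

### 6.4. Two explanations of the same data coincide

**Theorem 6.5.** *For $r=N-1$ and every prior on $\mathcal P_\delta$, the posterior pair satisfies $P=P'$ almost surely.*

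*Proof.* Discard the null sets of the preceding lemmas for both hypermatrices, and suppose that $H=P'-P\ne0$. Primes denote quantities computed with $P'$. Let $K_s$ be the quiet space of trajectory $s$.

*Step 1: the difference is quiet.* On each trajectory,
$$B_n(u)_{ij}-B_n'(u)_{ij}=\sum_{k<n}\mathbf 1_{\{X_k=j\}}(u\cdot w_k)(H_{ij}\cdot w_k).\tag{6.9}$$
Take $u=H_{ij}$. By Lemma 3.1, for large $n$,
$$B_n(u)_{ij}-B_n'(u)_{ij}\ge c\big(u^TW_nu+|u|^2\log n\big).\tag{6.10}$$
By (3.3), the left side is $O\big(\sqrt{(|u|^2+u^TW_nu)\log n}\big)$. Hence $u^TW_nu=O(\log n)$. Every $H_{ij}$ therefore belongs to every $K_s$.

*Step 2: all trajectories are settled.* Put $V_s=\bigcap_{t\ne s}K_t$, where an empty intersection is $\mathbb R^N$. Given $P$, this subspace is independent of trajectory $s$. The same is true given $P'$. If $V_s\subset K_s$, then Lemma 6.2 makes both scores of trajectory $s$ equal to $o(\log n)$ on $V_s$, outside a further null set. This contradicts (6.10) for a nonzero $H_{ij}$.

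We can therefore choose $u_s\in V_s\setminus K_s$ for every $s$. Also choose a nonzero $u\in\bigcap_sK_s$. The $N$ vectors $u,u_1,\dots,u_{N-1}$ are linearly independent, as one sees by reducing a linear relation modulo each $K_s$. The proper subspace $K_s$ contains all of them except $u_s$, so it is their span. Thus every trajectory is settled, and $\bigcap_sK_s=\mathbb Ru$. In particular,
$$H_{ij}=h_{ij}\,u$$
for a nonzero matrix $h$. Neither $h$ nor $u$ depends on $s$.

*Step 3: on each trajectory, $u$ is neutral for one of the hypermatrices.* Fix a trajectory, with limit $x$ and quiet space $K=x^\perp$. Since $u\cdot x=0$, the hypermatrices $P$ and $P'$ give the same matrix $A$, and hence the same map $\beta$.

Along a subsequence, the forms $\nu^TW_n\nu'/\log n$ converge on $K$ to a form $\langle\nu,\nu'\rangle$. It is an inner product by Lemma 3.1. By Lemma 6.3(c), both $E$ and $E'$ are orthogonal projections for this inner product.

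Evaluate (6.9) at $\nu\in K$. By (6.2) and Lemma 3.2, its right side is $x_jh_{ij}\,\nu^TW_nu+O(1)$. Divide by $\log n$ and use (6.4) to obtain
$$\beta\big((E'-E)\nu\big)_{ij}=\langle\nu,u\rangle\,x_jh_{ij}.\tag{6.11}$$
Since $\beta$ is injective and $h\ne0$, the self-adjoint map $E'-E$ has as its kernel the orthogonal complement of $u$. It is therefore $t$ times the orthogonal projection onto $\mathbb Ru$, for some $t\ne0$.

The trace $t=\operatorname{rank}E'-\operatorname{rank}E$ is an integer. Moreover,
$$t\langle u,u\rangle=\langle u,E'u\rangle-\langle u,Eu\rangle,$$
and both terms on the right lie in $[0,\langle u,u\rangle]$. Hence either $t=1$ and $E'u=u$, or $t=-1$ and $Eu=u$.

*Step 4: it is the same hypermatrix on every trajectory.* Choose $j$ with $u_j\ne0$. Setting $\nu=u$ and $i=j$ in (6.11), and using (6.3), gives
$$t\,A_{jj}u_j=\langle u,u\rangle\,h_{jj}.$$
Thus $t$ is the sign of $h_{jj}u_j$, which does not depend on the trajectory. Either $u$ lies in all $N-1$ neutral spaces of $P$, or it lies in all $N-1$ neutral spaces of $P'$. Both events are null by Lemma 6.4. ∎

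*Proof of Theorem 2.2.* For $\alpha\le1/3$, Theorem 4.2(a) expresses $P$ as an almost sure limit of functions of one trajectory, so posterior pairs coincide with $r=1$. For $\alpha>1/3$, they coincide with $r=N-1$ by Theorem 6.5.

In either case, Lemma 6.1 applies to each compact set $\mathcal S_\alpha\cap\mathcal P_\delta$. Let $\delta_n$ decrease to zero so slowly that the minimax risk over $\mathcal S_\alpha\cap\mathcal P_{\delta_n}$ at length $n$ still tends to zero. The corresponding minimax estimators have the asserted uniformity.

At least one trajectory is always necessary. For $\alpha>1/3$ and $N\ge3$, Theorem 5.1 shows that $N-2$ are insufficient. ∎

## 7. Rates and higher orders

With somewhat more trajectories, we can determine the order of the error. The upper bound combines a median-of-means estimator, in the style of Lecué and Lerasle [10], with a leave-one-out use of Helly's theorem, as in Calafiore and Campi [5].

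**Theorem 7.1.** *Fix $0<\delta<1/N$. There are $c,C,n_0$, depending only on $N$ and $\delta$, such that for $r\ge2N+1$ trajectories of length $n\ge n_0$,*
$$\frac c{r\log n}\le\inf_{\widetilde P}\sup_{P\in\mathcal P_\delta}\mathbb E|\widetilde P-P|^2\le\frac C{r\log n}.$$
*The lower bound holds for every $r\ge1$.*

*Proof.* For the lower bound, compare $P_{ijl}=1/N$ with $P'_{ijl}=(1-\varepsilon)/N+\varepsilon\mathbf 1_{\{i=l\}}$. Under $P$, we have $\mathbb E|w_k-e/N|^2\le1/(k+N)$. The Kullback–Leibler divergence between the laws of the data is therefore at most $C\varepsilon^2r\log n$. Take $\varepsilon^2$ to be a small multiple of $1/(r\log n)$, and apply Le Cam's two-point bound.

For the upper bound, we estimate each vector $P_{ij}$ separately. Form $2N+1$ groups of $g=\lfloor r/(2N+1)\rfloor$ trajectories. For $\theta\in[0,1]^N$, define
$$L_s(\theta)=-\frac12\sum_{\text{group }s}\ \sum_{k<n}\mathbf 1_{\{X_k=j\}}\big(\mathbf 1_{\{X_{k+1}=i\}}-\theta\cdot w_k\big)^2,$$
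$$R(\theta)=\max_{\theta'\in[0,1]^N}\operatorname*{median}_s\big(L_s(\theta')-L_s(\theta)\big).$$
Let $\widehat\theta$ minimize $R$.

Hoeffding's lemma, applied at each step, gives $\mathbb E\exp(L_s(\theta)-L_s(P_{ij}))\le1$. Hence each of the independent compact convex sets
$$D_s=\{\theta\in[0,1]^N:\ L_s(\theta)\ge L_s(P_{ij})+\tau\}$$
contains any fixed point with probability at most $e^{-\tau}$.

Suppose that $N+1$ of these sets intersect, and let $\theta_*$ be the lexicographically least common point. Apply Helly's theorem to them together with the convex set of points lexicographically below $\theta_*$. It shows that $\theta_*$ is already the least common point of some $N$ of the sets. For each choice of $N$ sets, their least common point is independent of the remaining set. A union bound therefore gives $\Pr(R(P_{ij})\ge\tau)\le Ce^{-\tau}$, and so $\mathbb ER(P_{ij})\le C$.

By Lemma 3.1 and Chebyshev's inequality, outside an event of probability $C/(g\log^2n)$, at least half of the trajectories in every group satisfy that lemma's bound. Each $L_s$ is then strongly concave with parameter $\lambda=cg\log n$. At the midpoint of $\widehat\theta$ and $P_{ij}$, each $L_s$ exceeds its value at one of the two endpoints by at least $\lambda|\widehat\theta-P_{ij}|^2/8$. The same endpoint occurs for at least $N+1$ groups, so
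$$\lambda|\widehat\theta-P_{ij}|^2/8\le\max\{R(\widehat\theta),R(P_{ij})\}=R(P_{ij}).$$
The error is bounded on the exceptional event. Taking expectations finishes the proof. ∎

**Remark 7.2.** The restriction to third order is necessary. In the fourth-order walk of [3], the walker samples two past states $l,l'$ independently. Put $u=e_1-e_2$, and compare the uniform hypermatrix with $1/N+\varepsilon u_iu_lu_{l'}$ for small $\varepsilon>0$. Both are positive and symmetric in $l,l'$. Their transition probabilities differ by $\varepsilon u_i(u\cdot w_k)^2$. Under the uniform walk, $\mathbb E(u\cdot w_k)^4=O(k^{-2})$, so the divergence between the laws of the infinite trajectories is finite. No finite number of trajectories distinguishes the two with certainty. Adding unused indices gives the same conclusion for every higher order.

## 8. Discussion

A positive second-order Markov chain and its spacey random walk have the same parameters, but they reveal them very differently. The chain can always be learned from one trajectory. The walk can be learned from one trajectory for almost every hypermatrix, and for every positive surfer with $\alpha\le1/3$. Beyond that threshold the worst case needs exactly $N-1$. In the range of Theorem 7.1, doubling the number of trajectories improves the order of the error as much as squaring their length.

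Several questions remain. Our estimator for $N-1$ trajectories comes from a minimax argument, which supplies neither an efficient algorithm nor a rate. We do not know whether the order $1/(r\log n)$ is attainable for $N-1\le r\le2N$. We have also not tracked the dependence of the constants on $N$. Finally, hypermatrices from applications often have zero entries. Positivity enters both the excitation bound and Lemma 6.4, and the number of trajectories needed for a given sparsity pattern is open.

## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, *Improved algorithms for linear stochastic bandits*, Advances in Neural Information Processing Systems 24, 2011.

[2] M. Benaïm, *Vertex-reinforced random walks and a conjecture of Pemantle*, Ann. Probab. 25 (1997).

[3] A. R. Benson, D. F. Gleich, and L.-H. Lim, *The spacey random walk: a stochastic process for higher-order data*, SIAM Rev. 59 (2017); arXiv:1602.02102.

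[4] B. Bercu and L. Laulin, *How to estimate the memory of the elephant random walk*, arXiv:2112.10405.

[5] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Math. Program. 102 (2005).

[6] J. L. Doob, *Application of the theory of martingales*, in Le Calcul des Probabilités et ses Applications, CNRS, 1949.

[7] D. F. Gleich, L.-H. Lim, and Y. Yu, *Multilinear PageRank*, SIAM J. Matrix Anal. Appl. 36 (2015).

[8] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright, *Near-optimal inference in adaptive linear regression*, arXiv:2107.02266.

[9] T. L. Lai and C. Z. Wei, *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, Ann. Statist. 10 (1982).

[10] G. Lecué and M. Lerasle, *Robust machine learning by median-of-means: theory and practice*, Ann. Statist. 48 (2020).

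[11] B. Nielsen, *Singular vector autoregressions with deterministic terms: strong consistency and lag order determination*, Nuffield College discussion paper, 2008.

[12] P. C. B. Phillips and T. Magdalinos, *Inconsistent VAR regression with common explosive roots*, Econometric Theory 29 (2013).

[13] M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958).

[14] J. Sternby, *On consistency for the method of least squares using martingale theory*, IEEE Trans. Automat. Control 22 (1977).

[15] S. Tu, R. Frostig, and M. Soltanolkotabi, *Learning from many trajectories*, J. Mach. Learn. Res. 25 (2024); arXiv:2203.17193.
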